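# A six-point characterization of hereditarily pyramidal symmetric traveling salesman problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that, for a fixed ordering of the nodes, every principal submatrix of a symmetric cost matrix has an optimal traveling salesman tour that is pyramidal if and only if this holds for the principal submatrices of order at most six. The resulting class can be recognized in \(O(n^5\log n)\) time. It contains every pyramidally solvable class of symmetric matrices that is closed under deletion of arbitrary nodes, including the symmetric Demidenko matrices, and it contains the van der Veen matrices. Recognition becomes coNP-complete if asymmetric matrices are allowed, or if only initial and final nodes may be deleted. The latter result settles the complexity of a characterization problem posed by Baki.

*MSC:* 90C27

*Keywords:* Traveling salesman problem; Pyramidal tour; Hereditary property; Polynomial time algorithm

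## 1. Introduction

Let \(C\) be an \(n\times n\) cost matrix on the node set \(N=\{1,\ldots,n\}\). The traveling salesman problem (TSP) asks for a cheapest tour through \(N\). A tour is *pyramidal* if it visits nodes in increasing order from \(1\) to \(n\) and then returns in decreasing order. Dynamic programming finds a cheapest pyramidal tour in \(O(n^2)\) time [10]. The TSP is therefore easy whenever \(C\) is *pyramidally solvable*, that is, whenever some optimal tour is pyramidal.

Many sufficient conditions for pyramidal solvability are known; see [4,10] for surveys. The classical ones are due to Demidenko [8] and van der Veen [12]. Warren [13] and Baki and Kabadi [3] gave further conditions, some of which compare tours in \(4\times4\) submatrices. Baki [2] gave a condition that compares the costs of inserting pyramidal paths. Later work classified the complexity of the TSP under four-point conditions [6] and showed how to recognize permuted Demidenko matrices [5].

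Baki [2] observed that the known conditions are hereditary: they survive the deletion of initial and final nodes. He posed the problem of characterizing the symmetric or asymmetric matrices that have a hereditary property sufficient for pyramidal solvability. These are exactly the matrices that are pyramidally solvable on every interval of nodes. We call them *interval hereditary*. Conditions such as Demidenko's survive the deletion of any nodes. We call a matrix *fully hereditary* if it is pyramidally solvable on every set of nodes. The complexity of recognition turns out to be as follows.

| | Symmetric | Asymmetric |
|---|---|---|
| Fully hereditary | polynomial (Theorems 1, 2) | coNP-complete (Theorem 3) |
| Interval hereditary | coNP-complete (Theorem 4) | coNP-complete (Theorem 4) |

Our main result is the first entry. If a symmetric matrix is pyramidally solvable on all sets of at most six nodes, then it is pyramidally solvable on all sets. The number six cannot be lowered. This identifies the largest pyramidally solvable class of symmetric matrices that is closed under node deletion, and it reduces any proof of membership to one inequality on six nodes.

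The closest earlier characterization that we know is the master tour theorem of Deineko, Rudolf and Woeginger [7]. It says that a single tour induces optimal tours on all subsets exactly when the symmetric matrix, ordered along that tour, satisfies Kalmanson's four-point inequalities. In our setting, the optimal tours on different subsets need not be restrictions of one tour, and the class is not convex.

Section 2 fixes notation. Section 3 proves the characterization and gives the recognition algorithm. Section 4 proves the hardness results, and Section 5 compares the class with earlier ones. Appendix A applies the characterization to points in a narrow strip.

## 2. Notation and definitions

Diagonal entries of cost matrices are zero. For a path or tour \(\mu\), \(C(\mu)\) is the sum of the costs of its arcs. If \(C\) is symmetric, tours are undirected and we speak of edges. Node sets inherit the order of \(N\), and sets with at most three nodes count as pyramidally solvable.

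A node of a tour is a *valley* if both its neighbors are larger, and a *peak* if both are smaller. Peaks and valleys alternate along the tour. A tour on \(S\) is pyramidal exactly when \(\min S\) is its only valley. It then consists of two increasing paths from \(\min S\) to \(\max S\). In particular, in the symmetric case:

**(P)** A pyramidal tour on \(S\) contains the edge between the two smallest nodes of \(S\) and the edge between the two largest.

**Definition 1.** A symmetric matrix \(C\) satisfies the *six-point condition* if, for all nodes \(a,b<u<v<c,d\),

\[
C(a,v)+C(v,u)+C(u,c)+C(b,d)\ \ge\ \min_{\substack{\{x,x'\}=\{a,b\}\\ \{y,y'\}=\{c,d\}}}\min\left\{\begin{array}{l}C(x,u)+C(u,v)+C(v,y)+C(x',y'),\\ C(x,u)+C(u,y)+C(x',v)+C(v,y')\end{array}\right\}. \tag{1}
\]

The nodes \(a,b\) may be in either order or equal, and the same holds for \(c,d\).

Add \(C(a,b)+C(c,d)\) to both sides of (1). The left side becomes the cost of the non-pyramidal tour \((a-v-u-c-d-b-a)\), with coinciding nodes written once. The right side becomes the cost of a cheapest pyramidal tour on the same nodes.

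**Definition 2.** A symmetric matrix is *critical* if it has a unique optimal tour \(\tau\), this tour is not pyramidal, and all optimal tours on proper subsets of \(N\) are pyramidal.

For a critical matrix and a proper subset \(S\) with \(|S|\ge3\), we let \(\pi_S\) denote an optimal tour on \(S\). It is strictly cheaper than every non-pyramidal tour on \(S\). Reversing the order of the nodes preserves criticality.

## 3. The characterization

**Theorem 1.** *For a symmetric matrix \(C\), the following are equivalent.*

(i) *\(C\) is fully hereditary.*

(ii) *Every principal submatrix of order at most six is pyramidally solvable.*

(iii) *\(C\) satisfies the six-point condition.*

The proof determines the optimal tours of critical matrices. Lemma 1 shows that such a tour consists of four increasing paths. Lemmas 2–4 show that no node lies in the range where all four run side by side.

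**Lemma 1.** *Let \(C\) be critical. Then \(\tau\) has exactly two valleys, \(1\) and \(u\), and exactly two peaks, \(v\) and \(n\). Either \(u=2\), or \(u=3\) and \((1,2)\in\tau\). Either \(v=n-1\), or \(v=n-2\) and \((n-1,n)\in\tau\).*

**Proof.** Let \(u>1\) be a valley. Let \(\mu\) be the maximal subpath of \(\tau\) that contains \(u\) and no smaller node. Let \(a,b<u\) be the nodes of \(\tau\) immediately before and after \(\mu\). If \(a=b\), then \(a\) is the only node outside \(\mu\), so \(u=2\).

Otherwise, close the path \((a-\mu-b)\) with the edge \((a,b)\). This gives a non-pyramidal tour on a set \(S\) whose two smallest nodes are \(a\) and \(b\). If \(S\ne N\), then \(\pi_S\) is cheaper, and it contains \((a,b)\) by (P). Replacing \((a-\mu-b)\) by the path \(\pi_S\setminus\{(a,b)\}\) would improve \(\tau\). Hence \(S=N\), which gives \(u=3\) and \((1,2)\in\tau\). In this case \(2\) is not a valley.

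The statement about peaks follows by reversing the order. \(\square\)

Thus \(u<v\), and \(\tau\) consists of four increasing paths, one from each valley to each peak. We call these paths *tracks*. The nodes strictly between \(u\) and \(v\) are *inner nodes*. A critical matrix is *reduced* if \(u=2\) and \(v=n-1\).

**Lemma 2.** *If some critical matrix has an inner node, then some reduced critical matrix has an inner node.*

**Proof.** Suppose that \(u=3\). We shall merge nodes \(1\) and \(2\). Let \(\pi_1=\pi_{N\setminus\{2\}}\), \(\pi_2=\pi_{N\setminus\{1\}}\) and \(t=C(\tau)-C(1,2)\). We first show that

\[
C(\pi_1)+C(\pi_2)>2t. \tag{2}
\]

Form a bipartite multigraph with a left copy of each of \(1,\ldots,n-1\), a right copy of each of \(3,\ldots,n-1\), and two right copies of \(n\). For each edge \((i,j)\), \(i<j\), of \(\pi_1\) or \(\pi_2\), join left \(i\) to right \(j\). Give two of the four edges at \(n\) to each copy of \(n\).

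This multigraph is 2-regular, so it splits into two perfect matchings. Each matching describes two increasing paths, from \(1\) and from \(2\) to \(n\), which together cover \(N\). Adding \((1,2)\) gives a pyramidal tour, which costs more than \(\tau\). This proves (2).

By (2), we can choose \(\lambda\) with

\[
C(\pi_1)+2\lambda>t,\qquad C(\pi_2)-2\lambda>t. \tag{3}
\]

Replace nodes \(1\) and \(2\) by a new smallest node \(*\), with costs

\[
C'(*,x)=C'(x,*)=\min\{C(1,x)+\lambda,\ C(2,x)-\lambda\},
\]

and keep all other costs. Let \(T\subseteq\{3,\ldots,n\}\) with \(|T|\ge2\). A tour \(\sigma\) on \(T\cup\{*\}\) has three kinds of lifts: replace \(*\) by \(1\), by \(2\), or by the edge \((1,2)\) in either direction. Then \(C'(\sigma)\) is the least cost of a lift, after adding \(2\lambda\), \(-2\lambda\) or \(-C(1,2)\), respectively. A lift is pyramidal exactly when \(\sigma\) is.

If \(\sigma\) is optimal, its best lift is optimal among all lifts of the same kind. For \(T\neq\{3,\ldots,n\}\), this lift is therefore an optimal tour on \(T\cup\{1\}\), \(T\cup\{2\}\) or \(T\cup\{1,2\}\). In the third case we use that optimal tours on \(T\cup\{1,2\}\) contain \((1,2)\). Hence \(\sigma\) is pyramidal.

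For \(T=\{3,\ldots,n\}\), (3) shows that the unique optimal tour is obtained from \(\tau\) by contracting \((1,2)\). So \(C'\) is critical, its valleys are its two smallest nodes, and its inner nodes are unchanged. If necessary, repeat the construction at the other end. \(\square\)

**Lemma 3.** *In a reduced critical matrix, two consecutive inner nodes cannot lie on different tracks that share an end.*

**Proof.** Let \(i\) and \(j=i+1\) be such nodes. After reversing the order if necessary, their tracks share a valley. Let \(\mu\) be the subpath of \(\tau\) from \(i\) down to this valley and up to \(j\).

Let \(k\) and \(l\) be the last nodes below \(i\) on the other two tracks. Let \(\nu\) be the subpath joining them through the other valley. If \(k=l\), then \(\nu\) is a single node, and the edge \((k,l)\) is to be omitted below. The paths \(\mu\) and \(\nu\) partition \(\{1,\ldots,j\}\).

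Replace \(\mu\) by \((i,j)\) and \(\nu\) by \((k,l)\). This gives a tour on the proper subset \(S=\{k,l\}\cup\{i,\ldots,n\}\) in which \(i\) is a valley. Therefore

\[
C(\pi_S)<C(\tau)-C(\mu)-C(\nu)+C(i,j)+C(k,l). \tag{4}
\]

The tour \(\pi_S\) contains \((k,l)\). If it also contained \((i,j)\), restoring \(\mu\) and \(\nu\) would give a tour cheaper than \(\tau\). So \(i\) and \(j\) lie on different increasing paths of \(\pi_S\). After renaming \(k,l\), the tour \(\pi_S\) contains \((i-k-l-j)\). Removing this subpath leaves a Hamiltonian path from \(i\) to \(j\) on \(\{i,\ldots,n\}\).

Now put \(S'=\{1,\ldots,j\}\). The paths \(\mu,\nu\) and the edges \((i,k),(l,j)\) form a tour on \(S'\), so

\[
C(\pi_{S'})\le C(\mu)+C(\nu)+C(i,k)+C(l,j). \tag{5}
\]

By (P), \(\pi_{S'}\) contains \((i,j)\). Removing this edge leaves a Hamiltonian path from \(i\) to \(j\) on \(S'\). The two Hamiltonian paths form a tour on \(N\), and by (4) and (5) it is cheaper than \(\tau\). This is a contradiction. \(\square\)

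**Lemma 4.** *A reduced critical matrix has no inner node.*

**Proof.** Suppose that \(n\ge5\), so that the inner nodes are \(3,\ldots,n-2\). By Lemma 3, they all lie on one pair of disjoint tracks. Write \(\{a,b\}=\{1,2\}\) and \(\{p,q\}=\{n-1,n\}\), with names chosen so that \(\tau\) consists of

- a *red* track from \(a\) to \(p\), which contains node \(3\);
- a *blue* track from \(b\) to \(q\);
- the edges \((a,q)\) and \((b,p)\).

Replacing \((a,q),(b,p)\) by \((a,b),(p,q)\) gives another tour, which must be more expensive. Adding a constant to all edges at one node does not change which tours are optimal on any set, and neither does positive scaling. We may therefore assume that

\[
C(a,q)=C(b,p)=0,\qquad C(a,b)=C(p,q)=1.
\]

Define

\[
f(x)=C(b,x)-C(x,q),\qquad g(x)=C(x,p)-C(a,x).
\]

Call an inner node \(x\) *upper* if \(f(x),g(x)\ge1\), and *lower* if \(f(x),g(x)\le-1\).

This notation has two symmetries. The first exchanges \(a\leftrightarrow b\), \(p\leftrightarrow q\), red with blue, and upper with lower. The second reverses the order and exchanges \(a\leftrightarrow q\), \(b\leftrightarrow p\), and red with blue; it preserves upper and lower.

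We use two elementary facts. First, the non-pyramidal tour on four nodes \(i<j<k<l\) is not optimal, so

\[
C(i,j)+C(k,l)<\max\{C(i,k)+C(j,l),\ C(i,l)+C(j,k)\}. \tag{6}
\]

Second, an optimal tour on any set cannot be improved by reversing a subpath. If it contains one of the following subpaths, reversing the interior of that subpath gives the stated inequality:

\[
\begin{aligned}
(b-a-\cdots-x-q)&:\ f(x)\ge1, &\qquad (a-x-\cdots-q-p)&:\ g(x)\ge1,\\
(a-b-\cdots-x-p)&:\ g(x)\le-1, & (b-x-\cdots-p-q)&:\ f(x)\le-1.
\end{aligned} \tag{7}
\]

*Step 1. There is a blue inner node, and hence \(n\ge6\).*

Otherwise \((b,q)\in\tau\). Let \((x,y)\), \(x<y\), be any red edge. Replacing \((x,y),(b,q)\) by \((x,b),(y,q)\) gives another tour, so

\[
C(x,y)+C(b,q)<C(x,b)+C(y,q).
\]

Since \(x,b\) are the two smallest of these four nodes, (6) gives \(C(x,b)+C(y,q)<C(x,q)+C(b,y)\). That is, \(f(x)<f(y)\). So \(f\) increases along the red track. But \(f(a)=1\) and \(f(p)=-1\).

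*Step 2. Every inner node is upper or lower.*

Let \(S\) be a proper subset containing \(a,b,p,q\). Then \(\pi_S\) consists of \((a,b)\), \((p,q)\) and two increasing paths. These paths join \(a\) to \(q\) and \(b\) to \(p\). Indeed, with the other pairing, replacing \((a,b),(p,q)\) by \((a,q),(b,p)\) would give a cheaper tour.

Take \(S=\{a,b,x,p,q\}\). By (7), \(x\) is upper or lower according to the path on which it lies. For general \(S\), (7) now shows that the first and last inner nodes of the path from \(a\) to \(q\) are upper, and that those of the path from \(b\) to \(p\) are lower.

*Step 3. Node \(3\) is lower. Node \(n-2\) is lower if it is blue, and upper if it is red.*

We use a deletion and reinsertion argument, as in [2]. Let \(\pi=\pi_{N\setminus\{a\}}\). Deleting \(a\) from \(\tau\) shows that

\[
C(\pi)\le C(\tau)-C(a,3)+C(3,q).
\]

By (P), \(\pi\) contains \((b,3)\). Inserting \(a\) into this edge gives a pyramidal tour on \(N\), so

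\[
C(\tau)<C(\pi)+1+C(a,3)-C(b,3).
\]

Hence \(f(3)<1\), and node \(3\) is lower. The assertions about \(n-2\) follow by the two symmetries.

*Step 4. All inner nodes are lower, and \(n-2\) is blue.*

For \(n=6\), this follows from Steps 1 and 3. Let \(n\ge7\). Suppose that a red edge \((x,y)\), \(x<y\), joins a lower node \(x\) to an upper node \(y\). By Step 2, the optimal tour on \(\{a,b,x,y,p,q\}\) is \((a-y-q-p-x-b-a)\). Comparing it with \((a-y-x-b-p-q-a)\) gives

\[
1+C(x,p)+C(y,q)\le C(x,y).
\]

In \(\tau\), replace \((x,y),(a,q),(b,p)\) by \((a,b),(x,p),(y,q)\). The result is a tour: it runs along red from \(a\) to \(x\), jumps to \(p\), returns along red to \(y\), jumps to \(q\), returns along blue to \(b\), and ends at \(a\). It costs no more than \(\tau\), which contradicts uniqueness.

So no red edge leads from a lower node up to an upper node. By symmetry, no blue edge leads from an upper node up to a lower node. Since node \(3\) is lower, all red inner nodes are lower. By Step 3, \(n-2\) is then blue and lower, and so all blue inner nodes are lower.

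*Step 5. The contradiction.*

Choose a red inner node \(r\) such that \(s=r+1\) is a blue inner node. If \(n\ge7\), then \(r>3\) or \(s<n-2\). By the second symmetry, we may assume in this case that \(r>3\).

Let \(L\) be the cost of the red track up to \(r\) plus that of the blue track up to \(s\). Let \(R\) be the cost of the remaining parts of these two tracks, so that \(C(\tau)=L+R\). Write \(I(i,j)\) for the cost of the path \((i-(i+1)-\cdots-j)\). We claim that

\[
1+C(b,3)+I(3,s)\le L+C(b,r), \tag{8}
\]

\[
1+C(b,r)+I(s,n-2)+C(n-2,p)\le R. \tag{9}
\]

For (8), take \(S=\{1,\ldots,s\}\cup\{q\}\). Since all inner nodes are lower, (7) shows that the increasing path from \(a\) to \(q\) in \(\pi_S\) is a single edge. Thus \(\pi_S=(a-b-3-\cdots-s-q-a)\). Compare it with the tour that follows red from \(a\) to \(r\), jumps to \(b\), follows blue to \(s\), and returns through \(q\). That tour costs \(L+C(b,r)+C(s,q)\), and (8) follows.

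For (9) with \(n\ge7\), take the proper subset \(S=\{a,b\}\cup\{r,\ldots,n\}\). By Step 2,

\[
\pi_S=(a-b-r-s-\cdots-(n-2)-p-q-a).
\]

Compare it with the tour that starts with \((a-b-p)\), follows red down to \(r\), jumps to \(s\), follows blue to \(q\), and returns to \(a\). That tour costs \(1+C(r,s)+R\), and (9) follows.

For (9) with \(n=6\), we have \(\tau=(a-r-p-b-s-q-a)\) and \(R=C(r,p)+C(s,q)\). Reversing \((p-b)\) in \(\tau\) gives \(C(r,p)+C(b,s)<C(b,r)+C(s,p)\). Applying (6) to \(b<r<s<p\), we obtain

\[
C(b,r)+C(s,p)<C(r,s).
\]

By (7), the optimal tour on \(N\setminus\{b\}\) is \((a-r-s-p-q-a)\). Comparing it with \((a-r-p-s-q-a)\) gives \(C(r,s)+1\le R\). These two inequalities imply (9).

Finally, add (8) and (9). The sum says that the pyramidal tour \((a-b-3-\cdots-(n-2)-p-q-a)\) costs at most \(C(\tau)\). This is a contradiction. \(\square\)

**Proof of Theorem 1.** Clearly (i) implies (ii). The remark after Definition 1 shows that (ii) implies (iii).

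Suppose that \(C\) satisfies (iii) but not (i). Add \(\varepsilon|i-j|\) to each entry \(C(i,j)\). The left side of (1) gains \(2\varepsilon(v-u)\) more than the right side, so (1) becomes strict. For small \(\varepsilon>0\), (i) still fails. A further small symmetric perturbation preserves both facts and gives distinct costs to distinct tours on the same set.

Restrict the matrix to a minimal set that is not pyramidally solvable. The resulting matrix is critical and satisfies (1). By Lemmas 2 and 4 it has no inner node, so \(v=u+1\) in Lemma 1. The track from \(u\) to \(v\) is then a single edge.

Let \(a<u\) be the other neighbor of \(v\), and let \(c>v\) be the other neighbor of \(u\). By Lemma 1, \(\tau=(a-v-u-c-d-b-a)\), where \(\{a,b\}\) is the set of nodes below \(u\) and \(\{c,d\}\) is the set of nodes above \(v\). This tour is cheaper than every pyramidal tour, contrary to (1). \(\square\)

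Checking (1) directly takes \(O(n^6)\) time. One of the six loops can be replaced by a binary search.

**Theorem 2.** *Whether a symmetric matrix is fully hereditary can be decided in \(O(n^5\log n)\) time.*

**Proof.** First check all instances of (1) with \(a=b\) and \(c=d\). They are the non-strict forms of (6). Assume that they hold, and fix \(u,v,b,d\). Put

\[
\alpha(a)=C(a,v)-C(a,u),\qquad \beta(c)=C(u,c)-C(v,c).
\]

A violation of (1) consists of eight strict inequalities, one for each term of the minimum. The first line of (1) with \((x,y)=(a,c)\) gives \(\alpha(a)+\beta(c)<0\). By the preliminary check, this implies

\[
C(a,v)+C(u,c)<C(a,c)+C(u,v).
\]

The second line with \((x,y)=(b,c)\) gives \(C(u,v)+C(b,d)<C(b,u)+C(v,d)\). The sum of the last two inequalities is the inequality for the first line with \((x,y)=(b,d)\), which can therefore be omitted. This is the only one of the eight that involves \(C(a,c)\).

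Of the remaining seven, three involve at most one of \(a,c\), and they merely discard candidates. Two bound \(\alpha(a)+\beta(c)\) from above. One bounds \(\alpha(a)\) by a function of \(c\), and one bounds \(\beta(c)\) by a function of \(a\). We thus seek candidates with \(\alpha(a)<s(c)\) and \(\beta(c)<t(a)\), for explicit functions \(s\) and \(t\).

Sort the candidates \(a\) by \(\alpha\), and compute the prefix maxima of \(t\). One binary search for each \(c\) then decides the question. This takes \(O(n\log n)\) time for each of the \(O(n^4)\) choices of \(u,v,b,d\). \(\square\)

## 4. Asymmetric matrices and interval heredity

Both hereditary properties are in coNP. A certificate of failure is a set, or an interval, with a tour that is cheaper than its cheapest pyramidal tour. We reduce from the NP-complete problems Independent Set and Exact Cover by 3-Sets [9].

**Theorem 3.** *Deciding whether an asymmetric matrix is fully hereditary is coNP-complete. For every \(n\ge5\), some asymmetric matrix of order \(n\) is pyramidally solvable on every proper subset but not on \(N\).*

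**Proof.** Let \(G\) be a graph on \(V=\{2,\ldots,h+1\}\), and let \(1\le k\le h\). Use the nodes \(1,\ldots,h+1\) together with \(u=h+2\), \(v=h+3\) and \(z=h+4\). Define the following *light* arcs.

- For \(i<j\le h+1\), let \(F(i,j)=-1\). Let \(F(j,i)=-2h\) if \(ij\) is an edge of \(G\), and \(F(j,i)=0\) otherwise.
- For \(i\le h+1\), let \(F(i,v)=F(v,i)=0\).
- Let \(F(v,u)=F(u,z)=F(z,v)=F(z,1)=0\).
- Let \(F(1,u)=1-k\), and \(F(i,u)=h\) for \(i\in V\).

Every other arc has \(F\)-cost \(2h(h+4)\). A tour containing such an arc has \(F\)-cost greater than \(h\).

Set \(\xi_i=i\) for \(i\le u\), \(\xi_v=u\) and \(\xi_z=u+1\). Let

\[
C(i,j)=F(i,j)+\Lambda|\xi_i-\xi_j|,
\]

where \(\Lambda\) exceeds the difference between the \(F\)-costs of any two tours on the same set. A polynomially bounded \(\Lambda\) suffices.

A pyramidal tour on \(S\) crosses every gap between consecutive nodes of \(S\) twice, which is the minimum. A valley other than \(\min S\) causes at least four crossings of the gap just above it. Hence an optimal non-pyramidal tour has \(u\) as its only such valley. In that case \(S\) contains \(u,v,z\) and a smaller node. For these sets it remains to compare \(F\)-costs. Put \(T=S\cap V\).

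The light pyramidal tours ascend to \(u\), continue along \((u-z-v)\), and descend. They exist, and they cost at most \(h\). A light tour whose only extra valley is \(u\) must contain \((v-u-z-1)\). So it exists only if \(1\in S\), it visits \(T\) in increasing order, and it costs \(-|T|\).

Suppose that \(1\in S\). If \(T\) contains an edge \(ij\) with \(i<j\), the light pyramidal tour that descends along \((v-j-i-1)\) costs at most \(-h\le-|T|\). If \(T\) is independent, the light pyramidal tour using \((1,u)\) costs \(1-k\), and all others cost at least \(h-|T|\ge0\).

Thus \(S\) fails to be pyramidally solvable exactly when it contains \(1,u,v,z\) and \(T\) is an independent set of size at least \(k\). This proves the first assertion. For the second, take \(G\) without edges and \(k=h\). \(\square\)

The next construction hides a Hamiltonian cycle problem in a graph with a known Hamiltonian path, an idea due to Papadimitriou and Steiglitz [11]. Here we must also control every proper interval.

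**Theorem 4.** *Deciding whether a symmetric matrix is interval hereditary is coNP-complete. Moreover, recognition is coNP-hard for every class of pyramidally solvable matrices that contains all symmetric interval hereditary matrices.*

**Proof.** Take a family of triples on \(\{1,\ldots,3q\}\) in which every element occurs. By adding three new elements and one triple, we may assume that \(q\ge2\), and that element \(1\) lies in exactly one triple, which also contains \(3q\). We construct a matrix that is interval hereditary if there is no exact cover, and is not pyramidally solvable if there is one.

The nodes are \(1,\ldots,3K\). Write \(k^-=3k\) and \(k^+=3k+1\), and call the edge \((k^-,k^+)\) *switch* \(k\), for \(0<k<K\). Choose \(K\) and \(0=k_0<\cdots<k_{3q+1}=K\) as follows, where *block* \(j\) is the interval from \(k_j^+\) to \(k_{j+1}^-\). Block \(0\) contains one switch for each triple, and block \(j\ge1\) contains one switch for each triple containing \(j\).

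Let \(H\) be the graph consisting of the path \((1-2-\cdots-3K)\) and these *chords*:

- a block chord \((k_j^+,k_{j+1}^-)\) for each block;
- for each triple, with switches \(l_1<l_2<l_3<l_4\), the chords \((l_i^-,l_{i+1}^+)\) for \(i=1,2,3\), and the return chord \((l_4^-,l_1^+)\).

Return chords cost \(1\), the other edges of \(H\) cost \(0\), and non-edges cost \(q+1\).

Every interval has a pyramidal tour of cost at most \(q+1\), namely its path with a closing edge. So consider a tour \(\sigma\) of cost at most \(q\) on an interval \(J\) with \(|J|\ge4\). It uses only edges of \(H\).

The nodes \(3k+2\) have degree two in \(H\), and every other node has exactly one chord. Hence each end of \(J\) uses its chord and its path edge inside \(J\). Each node \(k^\pm\) in the interior of \(J\) uses exactly one of its switch and its chord. The used chords and the unused switches of \(J\) therefore form one alternating path \(W\) between the ends of \(J\), together with alternating cycles. Each such cycle consists of the four chords and switches of a triple, which we call a *used* triple.

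Suppose first that \(W\) consists of chords and switches of one triple. The ends of \(W\) are its smallest and largest nodes. If \(W\) contains the return chord, it follows that \(W\) is this chord alone. The chord and the path on \(J\) then form a pyramidal tour of cost \(1\le C(\sigma)\). Otherwise,

\[
W=(l_i^- - l_{i+1}^+ - l_{i+1}^- -\cdots- l_j^+).
\]

Exchanging the switches of \(W\) for its chords in the path on \(J\) then gives a pyramidal tour of cost \(0\).

Suppose next that \(W\) uses block chords. Then \(J\) is a union of consecutive blocks. A single block has a pyramidal tour of cost \(0\). If there are several blocks, the switches between them are unused, so every block of \(J\) must meet a used triple. Consequently \(J\) contains block \(0\), hence block \(1\), and hence block \(3q\). Thus \(J=N\). The used triples cover all elements, and there are \(C(\sigma)\le q\) of them, so they form an exact cover.

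This shows that the matrix is interval hereditary if there is no exact cover.

Conversely, suppose that there is an exact cover. Start with the cycles formed by the blocks and their block chords. For each triple of the cover, exchange its four switches for its four chords. This merges three new cycles into the cycle through block \(0\), so the final result is a tour of cost \(q\).

For \(J=N\), the path \(W\) starts with a block chord. So every tour on \(N\) of cost at most \(q\) uses \(q\) triples, and has \(2q\ge4\) edges leaving block \(0\). No such tour is pyramidal. Both assertions follow. \(\square\)

In particular, unless NP = coNP, the interval hereditary matrices of Baki's problem have no characterization by certificates that can be checked in polynomial time.

## 5. Examples and relationships with other pyramidally solvable classes

By Theorem 1, every sufficient condition for symmetric matrices that survives arbitrary node deletion implies the six-point condition. The theorem also shows that the two classical conditions can be mixed freely.

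**Corollary 1.** *Let \(C\) be symmetric. Suppose that each pair \(u<v\) satisfies at least one of the following:*

(D) *\(C(x,u)+C(v,y)\le C(x,v)+C(u,y)\) for all \(x<u\) and \(y>v\);*

(V) *\(C(x,u)+C(v,y)\le C(x,y)+C(u,v)\) for all \(x<u\) and \(y>v\).*

*Then \(C\) is fully hereditary.*

**Proof.** Under (D), the left side of (1) is at least the first line with \((x,y)=(a,c)\). Under (V), it is at least the second line with \((x,y)=(b,c)\). \(\square\)

The symmetric Demidenko condition is (D) for \(v=u+1\). Summing these inequalities gives (D) for all pairs.

The van der Veen condition is (V) for \(v=u+1\). Adding its instances for \((x,u,u+1,u+2)\) and \((u,u+1,u+2,y)\) gives (D) for \(v=u+2\), and hence whenever \(v-u\) is even. For odd \(v-u\ge3\), adding (V) for \((x,u,u+1,y)\) to (D) for \((u,u+1,v,y)\) gives (V).

Both classes are therefore covered by Corollary 1. So are the symmetric matrices satisfying Baki–Kabadi conditions I or II, the Enomoto–Oda–Ota condition, or Oda conditions I or II. As listed in [2, Appendix A], each of these includes one of the two classical conditions.

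**Example 1.** For any \(X\subseteq N\), let \(C(i,j)=1\) if exactly one of \(i,j\) belongs to \(X\), and \(C(i,j)=0\) otherwise. This matrix is fully hereditary: an optimal tour ascends through \(X\) and descends through its complement. For \(n=5\) and \(X=\{1,4\}\), it violates the Demidenko condition on \((1,3,4,5)\) and the van der Veen condition on \((1,2,3,4)\). It also violates Baki's condition [2, Theorem 1], since inserting node \(4\) costs \(0\) in \((1,2)\) and \(2\) in \((2,3)\).

Such matrices also show that the class is not convex. On four nodes, the sum of the matrices for \(X=\{1,3\}\) and \(X=\{1,4\}\) has the unique optimal tour \((1-3-2-4-1)\).

**Example 2.** The number six in Theorem 1 is best possible. Let

\[
C=\begin{pmatrix}
0&2&5&4&8&10\\
2&0&3&4&6&6\\
5&3&0&0&2&6\\
4&4&0&0&3&5\\
8&6&2&3&0&2\\
10&6&6&5&2&0
\end{pmatrix}.
\]

The tour \((1-4-3-5-6-2-1)\) costs \(16\), while a cheapest pyramidal tour costs \(18\). The inequality in (D) fails only for \((x,u,v,y)=(1,3,4,5)\). For \((u,v)=(3,4)\), the inequality in (V) fails only for \((x,y)=(2,6)\). By the proof of Corollary 1, a violation of (1) needs all six nodes. Hence every proper principal submatrix is pyramidally solvable.

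**Example 3.** Our class does not contain all symmetric matrices of Baki's class. In his matrix \(B_2\) [2, Example 2], the tour \((1-3-2-6-1)\) costs \(121\), while the pyramidal tours on these nodes cost \(122\) and \(139\). Together with Example 1, this shows that the two classes are incomparable.

## Appendix A

The following theorem was proved for distinct integer \(x\)-coordinates by Alkema et al. [1], with a computer-assisted case analysis. They also showed that the width is best possible. Theorem 1 gives a proof by hand.

**Claim 1.** *Take points in the strip \(0\le y\le\delta=2\sqrt2\) whose \(x\)-coordinates differ pairwise by at least \(1\), numbered from left to right. Their Euclidean distance matrix is fully hereditary.*

**Proof.** If (1) fails, the proof of Corollary 1 shows that both of

\[
G_1=|au|+|vc|-|av|-|uc|,\qquad G_2=|bu|+|vd|-|uv|-|bd|
\]

are positive.

A segment of horizontal extent \(D\ge1\) has length at most \(D+2\), so \(|vc|-|uc|\le1\). If \(av\) were at least as steep as \(au\), then \(|av|\ge|au|+1\), and so \(G_1\le0\). If \(bd\) were at least as steep as \(bu\), then \(|bd|\ge|bu|+1+D\), where \(D\) is the extent of \(vd\), and so \(G_2\le0\). Thus \(au\) is steeper than \(av\), and \(bu\) is steeper than \(bd\). Symmetrically, \(vc\) is steeper than \(uc\), and \(vd\) is steeper than \(bd\).

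It follows that moving any of \(a,b,c,d\) horizontally towards the middle keeps \(G_1\) and \(G_2\) positive, as long as all extents remain at least \(1\). So does moving \(v,c,d\) to the left together. We may therefore assume that \(uv\) has extent \(1\), and that \(au,bu,vc,vd\) have extents in \(\{1,2\}\). We may also assume that \(vc\) and \(vd\) have different extents if \(c\ne d\), and likewise \(au\) and \(bu\) if \(a\ne b\). After a reflection, \(t=y_v-y_u\ge0\).

By the steepness relations, each of \(au,vc\) has slope either negative or greater than \(t\). If exactly one slope is negative, then \(a,u,v,c\) form a convex quadrilateral with diagonals \(av,uc\), so \(G_1\le0\). If both exceed \(t\), then \(|au|\le|av|\) and \(|vc|\le|uc|\), so again \(G_1\le0\). Hence \(y_a>y_u\) and \(y_c<y_v\).

Put \(\beta=y_b-y_u\) and \(\gamma=y_v-y_d\), and let \(D,D'\) be the extents of \(bu,vd\). If \(\beta\gamma\ge0\), then \(|bu||vd|\le DD'+\beta\gamma+|D\gamma-D'\beta|\). Therefore

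\[
(|bu|+|vd|)^2\le(D+D')^2+(\beta+\gamma)^2+4\delta\le(D+D'+2)^2+(\beta+\gamma)^2\le(|uv|+|bd|)^2,
\]

contrary to \(G_2>0\). So \(\beta\gamma<0\). After a half-turn if necessary, \(y_b>y_u\) and \(y_d>y_v\). In particular \(c\ne d\), so \(vc\) and \(vd\) have extents \(k\) and \(3-k\) for some \(k\in\{1,2\}\). Now move \(a\) and \(b\) until \(au\) and \(bu\) both have extent \(1\).

Let \(\phi_j(z)=\sqrt{j^2+z^2}\), \(q=y_u\), \(p=\delta-q\) and \(e=3-\phi_1(p)\). Convexity gives \(e\ge q/\sqrt2\), so \(2e\ge q\). Since \(\phi_j(z)-\phi_{j+1}(z-t)\) is nondecreasing for \(z\ge0\), we have

\[
\begin{aligned}
G_1&\le\phi_1(p)-\phi_2(p-t)+\phi_k(q+t)-(k+1),\\
G_2&\le\phi_1(p)+\phi_{3-k}(p-t)-\phi_1(t)-(5-k).
\end{aligned}
\]

Each \(\phi_j\) is increasing and 1-Lipschitz on \([0,\infty)\). For \(k=1\), adding the two bounds gives \(G_1+G_2\le q-2e\le0\). For \(k=2\), positivity of \(G_1\) and \(G_2\) gives \((q+t)-(p-t)>e\) and \((p-t)-t>e\), whence \(q>2e\). Both cases are impossible. \(\square\)
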